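# The Worst-Case Error of Entropy Approximation for Separated Gaussian Mixtures in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The entropy of a Gaussian mixture is often replaced by the average entropy of its components plus the entropy of its weights. Furuya et al. bounded the resulting error in terms of a separation ratio $\alpha$. We determine how far such bounds can be improved. For every fixed $\alpha>0$, the largest error among $\alpha$-separated mixtures of $K$ Gaussians, in arbitrary dimension, is
$$\log K-\tfrac12\alpha^2-\tfrac12\log(1+\alpha^2)+o(1)\qquad(K\to\infty).$$
The extremal examples consist of flattened Gaussians. For large $\alpha$, a sample from them reveals only about half as much about its label as in the worst case with coincident covariances. We also prove bounds for finite $K$, which show that separation forces the error to vanish if and only if $K\Phi(-\alpha)\to0$. Finally, we construct two mixtures that agree pair by pair up to volume-preserving affine maps, although their errors are $o(1)$ and $(1-o(1))\log K$.

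## 1 Introduction

Variational inference and related methods require the entropy of the distribution being fitted. For a Gaussian mixture this entropy has no closed form. A convenient substitute treats the components as if their supports were disjoint [7, 8].

Furuya, Kusumoto, Taniguchi, Kanno and Suetake [6] analyzed this substitute. Suppose that $K$ components in $\mathbb R^m$ have disjoint Mahalanobis ellipsoids of radius $\alpha$. Their Theorem 4.2 then bounds the error by
$$2(K-1)(1-s)^{-m/4}e^{-s\alpha^2/4},\qquad 0\le s<1. \tag{1.1}$$
They ask for better bounds, and for a necessary and sufficient condition for validity when the covariances are unrestricted. We study the best bound that depends only on $K$ and $\alpha$. The results are the following.

- **(Main result: Exact worst-case error)** For each fixed $\alpha$, we find the worst-case error up to an additive $o(1)$ as $K\to\infty$ (Theorem 4.3). It is reached in any dimension $m\gg\log K$ (Proposition 4.4).

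- **(Sharp threshold for validity)** We give two-sided bounds for all $K\ge2$ and $\alpha\ge1$ (Theorem 4.5). They place the critical separation at $\alpha^2=2\log K-\log\log K+O(1)$ (Corollary 4.6). For fixed $K$, the optimal decay rate is $\alpha e^{-\alpha^2/2}$.

- **(Exact error for the second ratio)** We solve the same problem for the operator-norm ratio of [6] (Theorem 4.8). There, coincident covariances are extremal only up to a critical value of $\alpha$.

- **(Limit of pairwise criteria)** When $K$ grows, no condition on the weights and the affine geometry of pairs characterizes validity (Theorem 4.10). Approximations built from such data are, to leading order, no better in the worst case than one that ignores overlaps (Corollary 4.11).

## 2 Related work

The closest work is [6], from which we take both separation ratios. Kolchinsky and Tracey [9] bound the entropy through pairwise divergences. For $\alpha$-separated mixtures, their Bhattacharyya bound gives an error of at most $\log(1+(K-1)e^{-\alpha^2/4})$, which already removes the dimension from (1.1). Other pairwise formulas appear in Huber et al. [8] and, recently, Lee [10]. Melbourne et al. [12] obtain bounds that are free of $K$ but depend on the dimension and on the conditioning of the components. These works do not determine the worst case.

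For coincident covariances the worst case is known. Aishwarya and Li [1] proved that contracting the means cannot increase the entropy, so a regular simplex is extremal. We show that this fails for every $\alpha>0$ when the covariances may differ and $K$ is large.

Several of our ingredients are classical. The upper bound for finite $K$ combines the linear classifier of Anderson and Bahadur [2] with Massey's guessing inequality [11]. Our examples modify one coordinate per label, as in pulse-position signalling (see Verdú [14]). Flattened Gaussians, or "pancakes", are standard examples in mixture learning [3, 5], and nearly orthogonal hidden directions are used in [5]. The main new step is to prove that no arrangement of means and covariances asymptotically beats these examples.

## 3 Entropy approximation and its error

Let $q=\sum_{k=1}^K\pi_kf_k$, where $f_k=\mathcal N(\mu_k,\Sigma_k)$ is a nondegenerate Gaussian on $\mathbb R^m$. Logarithms are natural. The entropy $H[q]=-\int q\log q$ is approximated by
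$$\widetilde H[q]=\sum_k\pi_kH[f_k]+H(\pi),\qquad H(\pi)=-\sum_k\pi_k\log\pi_k .$$
Draw a label $Z\sim\pi$ and then $X\sim f_Z$, and let $\mathcal I(Z;X)$ be their mutual information. The error is
$$\Delta[q]:=\widetilde H[q]-H[q]=H(Z\mid X)=H(\pi)-\mathcal I(Z;X). \tag{3.1}$$

We use standard facts from [4]. Mutual information is concave in $\pi$. With $D$ denoting relative entropy, every density $g$ satisfies
$$\mathcal I(Z;X)=\sum_k\pi_kD(f_k\|q)\le\sum_k\pi_kD(f_k\|g). \tag{3.2}$$
If $\Sigma$ has eigenvalues $\sigma_i^2$, then
$$D\big(\mathcal N(\mu,\Sigma)\,\|\,\mathcal N(0,I)\big)=\frac{|\mu|^2}2+\sum_i\psi(\sigma_i),\qquad \psi(\sigma):=\frac{\sigma^2-1}2-\log\sigma\ge0. \tag{3.3}$$
We write $\|x\|_\Sigma^2=x\cdot\Sigma^{-1}x$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

## 4 Worst-case error analysis of the entropy approximation

**Definition 4.1.** A family of Gaussians is *$\alpha$-separated* if the ellipsoids $E_k=\{x:\|x-\mu_k\|_{\Sigma_k}<\alpha\}$ are pairwise disjoint. In the notation of [6], this means $\alpha_{\{k,k'\}}\ge\alpha$ for all $k\ne k'$.

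Let $\mathcal E(K,\alpha)$ be the supremum of $\Delta[q]$ over all dimensions, all weights and all $\alpha$-separated families of $K$ Gaussians. Define $\mathcal E^{\rm op}(K,\alpha)$ in the same way under the stronger requirement
$$\alpha_{k,k'}:=\frac{\|\mu_k-\mu_{k'}\|_{\Sigma_k}}{1+\|\Sigma_k^{-1/2}\Sigma_{k'}^{1/2}\|_{\rm op}}\ge\alpha\qquad(k\ne k').$$
Define $\mathcal E^{\rm eq}(K,\alpha)$ by restricting to coincident covariances, for which the two requirements agree.

The error and all three classes are invariant under invertible affine maps.

**Definition 4.2.** For $a\ge0$, $\sigma>0$ and a unit vector $u$, put
$$f_{a,\sigma,u}=\mathcal N\big(au,\ I+(\sigma^2-1)uu^{T}\big).$$
Let $q_{a,\sigma}$ be the equally weighted mixture of $f_{a,\sigma,e_1},\dots,f_{a,\sigma,e_K}$, where $e_1,\dots,e_K$ is the standard basis of $\mathbb R^K$.

**Interpretation of $a$ and $\sigma$:** The mixture $q_{a,\sigma}$ is $\alpha$-separated when $a^2=\alpha^2(1+\sigma^2)$, and a sample reveals at most $a^2/2+\psi(\sigma)$ about its label. The case $\sigma=1$ is the regular simplex, with $a^2=2\alpha^2$. Flattening the components lets $a^2$ fall almost to $\alpha^2$, while the price $\psi(\sigma)$ is only logarithmic.

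### 4.1 General covariance case

Put
$$J(\alpha)=\tfrac12\alpha^2+\tfrac12\log(1+\alpha^2).$$

**Theorem 4.3.** *For every $\alpha>0$,*
$$\mathcal E(K,\alpha)=\log K-J(\alpha)+o(1)\qquad(K\to\infty).$$
*The lower bound $\mathcal E(K,\alpha)\ge\log K-J(\alpha)$ holds for every $K$. It is given by $q_{a,\sigma}$ with*
$$\sigma^2=\frac1{1+\alpha^2},\qquad a^2=\alpha^2(1+\sigma^2). \tag{4.1}$$

For the upper bound, Ramsey's theorem extracts many components that are nearly orthogonal perturbations of one Gaussian. Two numbers per component then control both the information and the separation: the length of its mean and its smallest variance. The proof is in Appendix A.1.

The example does not need $K$ dimensions.

**Proposition 4.4.** *Let $K\ge2$, $\alpha>0$ and $m\ge16\log K$. There is an $\alpha$-separated mixture of $K$ Gaussians in $\mathbb R^m$ with*
$$\Delta[q]\ge\log K-J(\alpha)-4\alpha^2\sqrt{(\log K)/m}.$$

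The proof replaces the basis by nearly orthogonal vectors (Appendix A.2). Next, we allow $\alpha$ to vary with $K$.

**Theorem 4.5.** *Let $K\ge2$, $\alpha\ge1$ and $\nu=(K-1)\Phi(-\alpha)$. Then*
$$\max\Big\{\log K-J(\alpha),\ \tfrac1{10}\big(1-e^{-2\nu/5}\big)\Big\}\le\mathcal E(K,\alpha)\le(1+\nu)\log(1+\nu)-\nu\log\nu. \tag{4.2}$$
*If also $K-1\le e^{(1/2-\varepsilon)\alpha^2}$ with $0<\varepsilon\le1/2$, then, for an absolute constant $C$,*
$$\frac{\varepsilon^{3/2}}{500}\,\alpha^2\nu\le\mathcal E(K,\alpha)\le C\alpha^2\nu. \tag{4.3}$$

**Corollary 4.6.** *Along any sequence of pairs $K\ge2$, $\alpha\ge1$, the following are equivalent:*

1. $\mathcal E(K,\alpha)\to0$;
2. $K\Phi(-\alpha)\to0$;
3. $\alpha^2-2\log K+\log\log K\to\infty$.

The upper bound comes from the expected posterior rank of the true label. Both statements are proved in Appendix A.3.

**Remark 4.7.** These results have the following consequences.

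(i) For fixed $K$ and $\alpha\to\infty$, the optimal rate is $\alpha e^{-\alpha^2/2}$. Thus the exponent $s/4$ in (1.1) can be raised to any number below $1/2$, but not to $1/2$.

(ii) If $\alpha$ and $\nu$ both tend to infinity, the two sides of (4.2) differ by $1-\frac12\log2\pi+o(1)$, which is about $0.081$. For example, $4.29\le\mathcal E(10^8,5)\le4.38$.

(iii) Let $\alpha=c\sqrt m$, the scale of the probabilistic bound in [6], and let $K=\lceil e^{Rm}\rceil$. For every $c>0$, the error vanishes as $m\to\infty$ if $R\le c^2/2$. For $c<1/8$, Proposition 4.4 gives an error linear in $m$ already at $R=c^2/2+4c^3$.

### 4.2 Operator-norm ratio and coincident covariance case

**Theorem 4.8.** *For every $\alpha>0$, as $K\to\infty$,*
$$\mathcal E^{\rm op}(K,\alpha)=\log K-J^{\rm op}(\alpha)+o(1),\qquad \mathcal E^{\rm eq}(K,\alpha)=\log K-\alpha^2+o(1),$$
*where*
$$J^{\rm op}(\alpha)=\min_{0<\sigma\le1}\Big\{\frac{\alpha^2(1+\sigma)^2}{2(1+\sigma^2)}+\psi(\sigma)\Big\}.$$

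This is proved together with Theorem 4.3. The coincident case also follows from [1] and is included for comparison.

**Remark 4.9.** We have $J(\alpha)<\alpha^2$ for all $\alpha>0$. In contrast, $J^{\rm op}(\alpha)=\alpha^2$ exactly when
$$\alpha^2\le\inf_{0<\sigma<1}\frac{2\psi(\sigma)(1+\sigma^2)}{(1-\sigma)^2}.$$
Numerically, the infimum is about $3.18$. Both $J$ and $J^{\rm op}$ are asymptotic to $\alpha^2/2$ as $\alpha\to\infty$.

### 4.3 Mixtures with the same pairs

Two mixtures $\sum\pi_kf_k$ and $\sum\pi_kf'_k$ with the same weights are *pairwise equivalent* if, for every $k\ne j$, some volume-preserving affine map sends $f_k$ to $f'_k$ and $f_j$ to $f'_j$. Such mixtures have the same $\widetilde H$, separation ratios, pairwise relative entropies and Chernoff divergences, and overlaps $\int f_kf_j$.

**Theorem 4.10.** *Let $K\ge8$ and $0\le\alpha\le\sqrt{2\log K}$. There are pairwise equivalent $\alpha$-separated mixtures $q,q'$ of $K$ Gaussians with*
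$$\Delta[q]\ge\log K-\tfrac12\alpha^2-2\log\log K,\qquad \Delta[q']\le\frac C{\sqrt{\log K}},$$
*where $C$ is an absolute constant.*

The proof uses the fact that two flattened components are affinely equivalent to two elongated ones. See Appendix A.4.

**Corollary 4.11.** *Suppose an entropy approximation takes equal values on pairwise equivalent mixtures. Then its worst-case error over mixtures of $K$ Gaussians is at least*
$$\tfrac12\log K-\log\log K-o(1).$$
*The approximation $\widetilde H[q]-\frac12H(\pi)$ has error at most $\frac12\log K$.*

The corollary covers the Jensen bound of [8], the Chernoff and Kullback–Leibler estimators of [9], and the approximation of [10].

## 5 Limitations and future work

- The $o(1)$ in Theorem 4.3 is not shown to be uniform in $\alpha$. We do not know whether the gap of $0.081$ in Remark 4.7(ii) can be closed.

- When $\nu\to0$ but $\log(1/\nu)=o(\alpha^2)$, the two sides of (4.2) differ by a factor of order $\log(1/\nu)$. The exact order in this window is left open.

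- Our examples need the dimension to grow at least like $\log K$. Smaller dimensions, and derivatives of the error, are not treated.

# Appendix

## A Proofs in Section 4

### A.1 Proof of Theorems 4.3 and 4.8

Fix $\alpha>0$ and one of the three classes in Definition 4.1, and call its families *admissible*. To the classes of $\mathcal E$, $\mathcal E^{\rm op}$ and $\mathcal E^{\rm eq}$ we attach the set $\mathcal R\subset[0,\infty)\times(0,\infty)$ of pairs $(a,\sigma)$ satisfying, respectively,
$$a^2\ge\alpha^2(1+\sigma^2);\qquad a^2\ge\frac{\alpha^2(1+\sigma)^2}{1+\sigma^2};\qquad \sigma=1,\ a^2\ge2\alpha^2 .$$
Put
$$F(a,\sigma)=a^2/2+\psi(\sigma),\qquad J_*=\min_{\mathcal R}F.$$

In the first case we minimize $\frac12\alpha^2+\frac12(1+\alpha^2)\sigma^2-\frac12-\log\sigma$. The minimum is $J(\alpha)$, attained at (4.1).

In the second case the constraint is invariant under $\sigma\mapsto1/\sigma$. Also $\psi(e^s)-\psi(e^{-s})=\sinh2s-2s\ge0$ for $s\ge0$. Hence the minimum is attained with $\sigma\le1$ and equals $J^{\rm op}(\alpha)$.

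In the third case $J_*=\alpha^2$.

We begin with the lower bounds.

**Lemma A.1.** *Let $u_1,\dots,u_K$ be unit vectors with $u_k\cdot u_j\le\delta$ for $k\ne j$, where $0\le\delta<1$. The equally weighted mixture $q$ of the $f_{a,\sigma,u_k}$ satisfies $\Delta[q]\ge\log K-F(a,\sigma)$. It is $\alpha$-separated if*
$$a^2\ge\alpha^2\Big(\sigma^2+\frac{1+\delta}{1-\delta}\Big).$$

*Proof.* The first claim follows from (3.1)–(3.3) with $g=\mathcal N(0,I)$.

For the second, put $w=u_k-u_j$ and $\rho=u_k\cdot u_j$. Then
$$w\cdot\mu_k=a(1-\rho),\qquad w\cdot\Sigma_kw=(1-\rho)^2\Big(\sigma^2+\frac{1+\rho}{1-\rho}\Big).$$
Thus $w\cdot x>w\cdot\mu_k-\alpha\sqrt{w\cdot\Sigma_kw}\ge0$ on $E_k$. By symmetry, $w\cdot x<0$ on $E_j$. ∎

For $q_{a,\sigma}$ with $\sigma\le1$, we also have
$$\alpha_{k,j}=\frac{a\sqrt{1+\sigma^{-2}}}{1+\sigma^{-1}}=\frac{a\sqrt{1+\sigma^2}}{1+\sigma}.$$
So in each case a minimizer of $F$ on $\mathcal R$ with $\sigma\le1$ gives an admissible mixture with error at least $\log K-J_*$.

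We turn to the upper bounds. For a nonempty finite family $S$ of Gaussians, let $\mathcal I(S)$ be the mutual information when the label is uniform on $S$. Matrices carry the Frobenius inner product and norm.

**Lemma A.2.** *For every $B>0$ there is $C$, and for every $n$ there is $N$, such that the following holds in every dimension. Suppose all subfamilies $S$ of a family of $N$ Gaussians satisfy $\mathcal I(S)\le B$. Then, after a common invertible affine map, some $n$ members satisfy $\frac1n\sum_k\Sigma_k=I$,*
$$C^{-1}I\preceq\Sigma_k\preceq CI,\qquad|\mu_k|\le C,\qquad\|\Sigma_k-I\|_F\le C, \tag{A.1}$$
*and, for all vectors $u$ and matrices $U$,*
$$\sum_{k=1}^n(\mu_k\cdot u)^2\le C|u|^2,\qquad\sum_{k=1}^n\langle\Sigma_k-I,U\rangle^2\le C\|U\|_F^2. \tag{A.2}$$
*The constant $C$ depends only on $B$.*

*Proof.* Let $\beta(f,g)=\int\sqrt{fg}$. The bound of [9, (12)] states that
$$\mathcal I(S)\ge-\frac1{|S|}\sum_{f\in S}\log\Big(\frac1{|S|}\sum_{g\in S}\beta(f,g)\Big).$$
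Fix an integer $n_0>2e^B$. If $n_0$ members had pairwise $\beta\le1/n_0$, their information would be at least $\log(n_0/2)>B$. Hence a maximal subfamily with pairwise $\beta\le1/n_0$ has fewer than $n_0$ members. By maximality, one of them, say $f_0$, satisfies $\beta(f_0,f)>1/n_0$ for at least $N/n_0$ members $f$.

Keep these members, and normalize $f_0$ to $\mathcal N(0,I)$. If $f=\mathcal N(\mu,\Sigma)$ and $\Sigma$ has eigenvalues $\sigma_i^2$, Gaussian integration gives
$$-\log\beta(f_0,f)=\frac14\,\mu\cdot(I+\Sigma)^{-1}\mu+\frac12\sum_i\log\frac{1+\sigma_i^2}{2\sigma_i}.$$
All terms are nonnegative, and their sum is below $\log n_0$. So the $\sigma_i$ lie in a compact subset of $(0,\infty)$ depending only on $B$. On that set, $\log\frac{1+\sigma^2}{2\sigma}\ge c(\sigma^2-1)^2$ with $c=c(B)>0$. This gives (A.1).

Consider the points $v_k=(\mu_k,\Sigma_k-I)$ of a Euclidean space. Their squared distances are at most some $D_0=D_0(B)$. Color the pair $\{k,j\}$ by $\lfloor n|v_k-v_j|^2\rfloor$. There are at most $nD_0+1$ colors. For large $N$, Ramsey's theorem gives $n$ points whose squared distances all lie in one interval $[d,d+1/n)$, with $0\le d\le D_0$.

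Their matrix of squared distances is $M=d(\mathbf 1\mathbf 1^T-I)+M'$, where $\|M'\|_{\rm op}\le1$. Let $\bar v$ be their average, and let $P$ be the orthogonal projection onto $\mathbf 1^\perp$. The Gram matrix of the vectors $v_k-\bar v$ is
$$-\tfrac12PMP=\tfrac d2P-\tfrac12PM'P .$$
Its operator norm is at most $(D_0+1)/2$. Therefore
$$\sum_k\langle v_k-\bar v,w\rangle^2\le\tfrac12(D_0+1)|w|^2\qquad\text{for every }w.$$

Finally, apply $x\mapsto\bar\Sigma^{-1/2}(x-\bar\mu)$, where $\bar\mu$ and $\bar\Sigma$ are the averages of the $n$ means and covariances. The new means are $\bar\Sigma^{-1/2}(\mu_k-\bar\mu)$. The new covariances are $I+\bar\Sigma^{-1/2}(\Sigma_k-\bar\Sigma)\bar\Sigma^{-1/2}$. Since $\bar\Sigma$ and $\bar\Sigma^{-1}$ have operator norms bounded in terms of $B$, all claims follow after enlarging $C$. ∎

In the next two lemmas we consider a sequence of families of size $n\to\infty$ that satisfy the conclusions of Lemma A.2 with a fixed $C$. Their dimensions are arbitrary. Let $a_k=|\mu_k|$, let $\sigma_k^2$ be the least eigenvalue of $\Sigma_k$, and let $y_k$ be a corresponding unit eigenvector.

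**Lemma A.3.** *We have*
$$\mathcal I(\{f_1,\dots,f_n\})\ge\frac1n\sum_kF(a_k,\sigma_k)-o(1).$$

*Proof.* Let $q=\frac1n\sum_jf_j$. By (3.2), it suffices to show that $D(f_k\|q)\ge F(a_k,\sigma_k)-o(1)$ uniformly in $k$. Suppose this fails by a fixed positive amount along some indices $k=k(n)$.

Let $T$ be a matrix whose rows form an orthonormal basis of $\operatorname{span}\{\mu_k,y_k\}$. Passing to a subsequence, we may assume that the number $r\in\{1,2\}$ of rows is constant. By (A.2),
$$\sum_j\Big(|T\mu_j|^2+\|T\Sigma_jT^T-I\|_F^2\Big)\le6C.$$
All but $O(\sqrt n)$ summands are at most $n^{-1/2}$. Hence the image $Tq$ of $q$ converges weakly to $\gamma=\mathcal N(0,I_r)$.

By (A.1), we may also assume that the parameters of $Tf_k$ converge to those of a nondegenerate Gaussian $g$. Relative entropy does not increase under $T$, and it is jointly lower semicontinuous under weak convergence [13]. Therefore
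$$\liminf D(f_k\|q)\ge D(g\|\gamma)=\lim D(Tf_k\|\gamma).$$
The mean of $Tf_k$ has length $a_k$, and its covariance has the eigenvector $Ty_k$ with eigenvalue $\sigma_k^2$. By (3.3), $D(Tf_k\|\gamma)\ge F(a_k,\sigma_k)$. This is a contradiction. ∎

**Lemma A.4.** *Suppose the families are admissible, and let $\varepsilon>0$. Then the sets*
$$S_n=\{k:F(a_k,\sigma_k)\le J_*-\varepsilon\}$$
*have bounded size.*

*Proof.* Otherwise, pass to a subsequence with $|S_n|\to\infty$. By (A.1), the pairs $(a_k,\sigma_k)$ lie in a fixed compact subset of $[0,\infty)\times(0,\infty)$. By the pigeonhole principle we can shrink $S_n$, keeping $|S_n|\to\infty$, so that the diameter of its set of pairs tends to zero. Along a further subsequence, all these pairs converge to one point $(a,\sigma)$ with $F(a,\sigma)\le J_*-\varepsilon$. We will show that $(a,\sigma)\in\mathcal R$, contradicting the definition of $J_*$.

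Put
$$r_{kj}=(\mu_k\cdot\mu_j)^2+|(\Sigma_k^{-1}-I)\mu_j|^2+\big(y_k\cdot(\Sigma_j-I)y_k\big)^2 .$$
By (A.1), $\|\Sigma_k^{-1}-I\|_F\le C^2$. Apply (A.2) to $\mu_k$, to each row of $\Sigma_k^{-1}-I$, and to $y_ky_k^T$. This gives $\sum_jr_{kj}=O(1)$ uniformly in $k$. Averaging over pairs, we find distinct $k,j\in S_n$ with $r_{kj}+r_{jk}\to0$.

For this pair and any fixed real $s,t$,
$$\|s\mu_k+t\mu_j\|_{\Sigma_k}^2=s^2\|\mu_k\|_{\Sigma_k}^2+t^2|\mu_j|^2+o(1)\le a^2\Big(\frac{s^2}{\sigma^2}+t^2\Big)+o(1). \tag{A.3}$$
The same holds with $k$ and $j$ exchanged.

*General case.* Take $x=(\mu_k+\mu_j)/(1+\sigma^2)$. By (A.3), both $\|x-\mu_k\|_{\Sigma_k}^2$ and $\|x-\mu_j\|_{\Sigma_j}^2$ are at most $a^2/(1+\sigma^2)+o(1)$. Since $x\notin E_k\cap E_j$, we get $a^2\ge\alpha^2(1+\sigma^2)$.

*Coincident case.* The covariances are equal and have average $I$, so $\sigma=1$. The preceding argument gives $a^2\ge2\alpha^2$.

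*Operator-norm case.* Testing the transpose on $y_k$ gives
$$\|\Sigma_k^{-1/2}\Sigma_j^{1/2}\|_{\rm op}\ge\frac{\sqrt{y_k\cdot\Sigma_jy_k}}{\sigma_k}=\frac1\sigma+o(1).$$
Together with (A.3) for $s=1$, $t=-1$, this yields
$$\alpha\le\alpha_{k,j}\le\frac{a\sqrt{1+\sigma^2}}{1+\sigma}+o(1).$$

Thus $(a,\sigma)\in\mathcal R$ in every case. ∎

**Lemma A.5.** *For every $\varepsilon\in(0,J_*)$ there is $N$ such that every admissible mixture of $K$ Gaussians, with any weights and in any dimension, satisfies*
$$\Delta[q]\le\log\big(N+Ke^{\varepsilon-J_*}\big).$$

*Proof.* Call a nonempty subfamily $S$ *good* if $\mathcal I(S)>J_*-\varepsilon$. We first show that, for some $N$, every admissible family of $N$ Gaussians has a good subfamily.

If not, Lemma A.2 with $B=J_*$ gives admissible families of size $n\to\infty$ that satisfy its conclusions and are not good. By Lemma A.4, all but boundedly many of their members have $F(a_k,\sigma_k)>J_*-\varepsilon/2$. Since $F\ge0$, Lemma A.3 shows that these families are eventually good, a contradiction.

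Now take arbitrary weights $\pi$. While at least $N$ weights are positive, choose a good set $S$ among their labels, and subtract the least weight in $S$ from every weight in $S$. Each step makes a weight zero, so the procedure stops. It gives
$$\pi=\lambda\pi'+(1-\lambda)\pi'',$$
where $\pi'$ is supported on fewer than $N$ labels and $\pi''$ is a convex combination of uniform laws on good sets.

By concavity, $\mathcal I(Z;X)\ge(1-\lambda)(J_*-\varepsilon)$. Also
$$H(\pi)\le\lambda\log\frac N\lambda+(1-\lambda)\log\frac K{1-\lambda},$$
where a term with coefficient zero is omitted. By (3.1) and concavity of the logarithm,
$$\Delta[q]\le\lambda\log\frac N\lambda+(1-\lambda)\log\frac{Ke^{\varepsilon-J_*}}{1-\lambda}\le\log\big(N+Ke^{\varepsilon-J_*}\big).\qquad∎$$

Letting $K\to\infty$ and then $\varepsilon\to0$ completes the proof of Theorems 4.3 and 4.8.

### A.2 Proof of Proposition 4.4

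Put $\delta=2\sqrt{(\log K)/m}\le1/2$. Draw $u_1,\dots,u_K$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. By Hoeffding's inequality,
$$P(u_k\cdot u_j>\delta)\le e^{-m\delta^2/2}=K^{-2}\qquad(k\ne j).$$
Hence some choice has all these inner products at most $\delta$.

Apply Lemma A.1 with $\sigma^2=1/(1+\alpha^2)$ and $a^2=\alpha^2\big(\sigma^2+\frac{1+\delta}{1-\delta}\big)$. Then
$$F(a,\sigma)=J(\alpha)+\frac{\alpha^2\delta}{1-\delta}\le J(\alpha)+2\alpha^2\delta.\qquad∎$$

### A.3 Proof of Theorem 4.5 and Corollary 4.6

Write $p=\Phi(-\alpha)$. For $\alpha\ge1$ we have $\varphi(\alpha)/(2\alpha)\le p\le\varphi(\alpha)/\alpha$.

**Upper bounds.** A hyperplane separates $E_k$ from $E_j$. It lies at least $\alpha$ standard deviations from each mean, so each component crosses it with probability at most $p$. Hence
$$\int\min(\pi_kf_k,\pi_jf_j)\le(\pi_k+\pi_j)\,p .$$
Sort the numbers $\pi_kf_k(X)$ in decreasing order, breaking ties by index. Let $G\in\{0,\dots,K-1\}$ count the labels that precede $Z$. Then
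$$\mathbb EG=\sum_{k<j}\int\min(\pi_kf_k,\pi_jf_j)\le\nu .$$
Given $X$, the rank $G$ determines $Z$. Among laws on the nonnegative integers with mean at most $\nu$, the geometric law of mean $\nu$ has the largest entropy. Thus
$$H(Z\mid X)\le H(G)\le(1+\nu)\log(1+\nu)-\nu\log\nu .$$
Since $\nu\ge p$, the right side is at most $\nu+\nu\log(1+1/p)\le C\alpha^2\nu$.

**Lower bound in (4.2).** The first term is given by Theorem 4.3. For the second, take $q_{a,\sigma}$ with (4.1). The density of its $k$-th component relative to $\mathcal N(0,I)$ is $L_{a,\sigma}(x_k)$, where
$$L_{a,\sigma}(t)=\frac1\sigma\exp\Big(\frac{t^2}2-\frac{(t-a)^2}{2\sigma^2}\Big).$$
As $\sigma<1$, this function increases on $(-\infty,a]$.

Suppose the coordinate $X_Z$ is at most $a-\sigma$, and some other coordinate lies in $[a-\sigma,a]$. Then the true label has posterior probability at most $1/2$. The first event has probability $\Phi(-1)$. Since $a>\sigma$ and $a^2\le\alpha^2+1$, each other coordinate independently lies in the interval with probability at least
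$$\sigma\varphi(a)\ge\frac{\varphi(\alpha)}{\sqrt{2e}\,\alpha}\ge\frac{2p}5 .$$
As $\Delta[q]=\mathbb E[-\log P(Z\mid X)]$, we obtain
$$\Delta[q]\ge(\log2)\,\Phi(-1)\big(1-e^{-2\nu/5}\big)\ge\tfrac1{10}\big(1-e^{-2\nu/5}\big).$$

**Lower bound in (4.3).** Let $n=K-1$, $\tau=\alpha^{-2}$ and $b=\alpha(1+\tau)$. In $\mathbb R^n$, give weight $1/2$ to $f_0=\mathcal N(0,I)$ and weight $1/(2n)$ to each $f_j=f_{b,\tau,e_j}$. The hyperplane $x_j=\alpha$ separates $E_0$ from $E_j$. The other pairs are separated by Lemma A.1.

On the interval $W=[b,b+\sqrt\varepsilon/\alpha]$,
$$\frac{L_{b,\tau}}n\ge\frac{e^{\alpha^2/2-\varepsilon\alpha^2/2}}n\ge e^{\varepsilon\alpha^2/2}.$$
So $-\log P(Z\mid X)\ge\varepsilon\alpha^2/2$ whenever $Z=0$ and some coordinate lies in $W$. The standard normal measure of $W$ is at least
$$\frac{\sqrt\varepsilon}\alpha\,\varphi(\alpha+2/\alpha)\ge e^{-4}\sqrt\varepsilon\,p .$$
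The assumption on $K$ gives $\nu\le1$. Hence, given $Z=0$, some coordinate lies in $W$ with probability at least $\frac12e^{-4}\sqrt\varepsilon\,\nu$. It follows that
$$\Delta[q]\ge\frac{\varepsilon^{3/2}\alpha^2\nu}{8e^4}\ge\frac{\varepsilon^{3/2}\alpha^2\nu}{500}.$$
This proves Theorem 4.5.

**The corollary.** Conditions 1 and 2 are equivalent by (4.2). Condition 2 says that $\alpha^2+\log\alpha^2-2\log K\to\infty$. The function $u+\log u$ has derivative between $1$ and $2$ on $[1,\infty)$. It takes the value $2\log K$ at $u=2\log K-\log\log K+O(1)$. This gives the equivalence with condition 3. ∎

### A.4 Proof of Theorem 4.10 and Corollary 4.11

Put $\sigma=(\log K)^{-2}$, $a=\alpha\sqrt{1+\sigma^2}$ and $q=q_{a,\sigma}$. Then $(1+\alpha^2)\sigma^2\le1$, so
$$F(a,\sigma)\le\tfrac12\alpha^2+2\log\log K .$$
Lemma A.1, which also holds for $\alpha=0$, gives the separation of $q$ and the stated lower bound.

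For $k\ne j$, consider the affine map
$$(x_k,x_j)\longmapsto\Big(\frac{a-x_j}\sigma,\ \frac{a-x_k}\sigma\Big)$$
that fixes the other coordinates. Under the $k$-th component of $q$, the two new coordinates are independent with laws $\mathcal N(a/\sigma,\sigma^{-2})$ and $\mathcal N(0,1)$. Under the $j$-th component these laws are exchanged. So the map sends these two components to the corresponding components of $q_{a/\sigma,1/\sigma}$.

The map multiplies volume by $\sigma^{-2}$. Let $q'$ be the image of $q_{a/\sigma,1/\sigma}$ under $x\mapsto\sigma^{2/K}x$. Then $q$ and $q'$ are pairwise equivalent, and in particular $q'$ is $\alpha$-separated.

By affine invariance, it remains to bound the error of $q_{a/\sigma,1/\sigma}$. Estimate its label by the index of the coordinate with the largest absolute value, and put $t=2\sqrt{\log K}$. The density of $X_Z$ is at most $\sigma/\sqrt{2\pi}$, so $P(|X_Z|\le t)\le t\sigma$. Some other coordinate has absolute value at least $t$ with probability at most $Ke^{-t^2/2}=1/K$. The probability of a wrong label is therefore
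$$P_e\le2(\log K)^{-3/2}+1/K .$$
With $h$ the binary entropy, Fano's inequality gives
$$\Delta[q']\le h(P_e)+P_e\log K\le C(\log K)^{-1/2}.$$
This proves Theorem 4.10.

For the corollary, take $\alpha=0$. Since $\widetilde H[q]=\widetilde H[q']$,
$$H[q']-H[q]\ge\log K-2\log\log K-o(1).$$
An approximation that assigns both mixtures the same value misses one of their entropies by at least half this difference. The last assertion follows from $0\le\Delta[q]\le H(\pi)\le\log K$. ∎
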